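# REPRESENTATION OF INFINITE REGULAR LANGUAGES BY TEXTS WITH LINEARLY MANY STATES

Claude

*Autonomous unpublished manuscript*

**Abstract**

A text of a regular language is a finite subset of it, and so has a minimal deterministic automaton of its own. We ask how many states this automaton needs if the text alone is to determine the language. It is shown that $46n$ states suffice for all infinite regular languages with $n$ states, over any finite alphabet, while $2n-2$ are sometimes necessary. Moreover, the representation can be made a bijection between the infinite regular languages and the finite languages, computable on automata in polynomial time in both directions. Over two or more letters, no linear bound is possible if non-minimal automata must be told apart, or if the decoder must tolerate added positive samples.

## 1. Representation Systems and Their Sizes

Let $\Sigma$ be a nonempty finite ordered alphabet. We write **REG** for the class of regular languages over $\Sigma$, $\mathbf{REG}^*$ for the class of infinite ones, and $D^+$ for the class of finite ones, including $\emptyset$. A *text* of a language, or of an automaton accepting it, is a finite subset of that language. The following notion is due to Haraguchi and Iimori [7].

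DEFINITION 1. A *representation system* (R.S.) of a class $\mathcal L$ is a diagram

$$\mathcal L \underset{g}{\overset{f}{\rightleftarrows}} D^+$$

of total computable maps such that, for every $x\in\mathcal L$, the set $f(x)$ is a text of $x$ and $g(f(x))=x$. We call the system *perfect* if $f$ is also onto $D^+$.

They proved that **REG** has no R.S., and obtained one for $\mathbf{REG}^*$ by an enumeration which ignores the structure of the languages. For the small class of stem automata they gave a structural system, in which the text is built by unrolling loops and the automaton is recovered from the derivatives of the text.

Their text may have exponentially many words, but it is defined by one equation for each state. This suggests measuring a text in the same way as the language it represents. Put $\partial_wX=\{v: wv\in X\}$.

DEFINITION 2. The *size* $\|X\|$ of a regular language $X$ is the number of its distinct nonempty derivatives $\partial_wX$. It is the number of states of the minimal partial deterministic automaton of $X$.

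Our question is whether $\mathbf{REG}^*$ has an R.S. with $\|f(L)\|=O(\|L\|)$. In other words, can an automaton with cycles be exchanged for an acyclic one of about the same size, accepting only words of the original language, so that this language is still determined? We answer this affirmatively by constructing a perfect R.S. with

$$\tfrac12\|L\|-1\ \le\ \|f(L)\|\ \le\ 46\,\|L\| .$$

Both $f$ and $g$ run in polynomial time. Here and below, languages and texts are read and written as minimal automata, and time is measured in their sizes and $|\Sigma|$. Our texts, too, may have exponentially many words.

In Section 2, we show that the linear order is optimal, and that it is lost under two natural strengthenings of the problem.

In Section 3, we introduce faithful texts, from which the states of an automaton can be identified.

In Section 4, we give the text generator $G$ and the expansion procedure $E$, and prove the linear bound. In Section 5, the system is made perfect.

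Earlier systems for all regular languages use more data than a text. Those of Biermann [3] and of Tanatsugu and Arikawa [12] add an integer, and those of Enomoto and Tomita [5] and of Gold [6] add negative samples; see the account in [7]. If $n=\|L\|$ is supplied, then by Moore's theorem [9] the words of $L$ shorter than $2n$ determine $L$. This text has size at most $2n^2$, and size at least $n^2$ for the languages in the proof of Theorem 3. We know of no earlier subquadratic bound, even with $n$ supplied. Cover automata [4] go in the opposite direction, describing a finite language by a possibly cyclic automaton and a length. Injective assignments of samples to concepts are also studied in machine teaching [10], with the number of examples as the cost.

Several of our tools are borrowed. Section 3 adapts Moore's partition refinement, the harmonized state identifiers of conformance testing, and Angluin's identification of an automaton from representatives of its states [1]. Sharing distinguishing experiments along a refinement is known from splitting trees [8, 11] and from distinguishing formulae [13]. The selection of vertices in Lemma 4 is a standard device of level-ancestor data structures, and Section 5 uses the argument of Berman and Hartmanis [2]. The new point is Section 4, where the decoder must find out which parts of an acyclic automaton are unrolled cycles, although the text has almost no room to tell it.

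## 2. Fundamental Limits

For a nonempty finite set $X$, let $\mathrm{ht}(X)$ be the length of its longest word. A nonempty derivative of $X$ by a letter has smaller height. Hence $\mathrm{ht}(X)<\|X\|$.

THEOREM 1. *For every R.S. of $\mathbf{REG}^*$ and every $n\ge3$, there is a language $L$ with $\|L\|=n$ and $\|f(L)\|\ge 2n-2$.*

PROOF. The three languages $a^{n-1}(a^c)^*$, where $c=n-2,\,n-1,\,n$, have size $n$. One of them receives a text other than $\emptyset$ and $\{a^{n-1}\}$. This text has height at least $2n-3$. ∎

One may try to reach a linear bound by writing a code of the automaton into the text. A method which stores arbitrary codes would apply to non-minimal automata as well, and the next theorem excludes this. Let $\mathbf{AUT}^*$ be the class of trim deterministic automata with infinite languages, taken up to isomorphism.

THEOREM 2. *Let $|\Sigma|\ge2$, and let $k$ be a power of $2$. In every R.S. of $\mathbf{AUT}^*$, some automaton with $6k$ states has a text of size at least $k^2(\log_2k-2)$.*

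PROOF. Let $k=2^i$ and $L=(a^k)^+\cup b\{a,b\}^{i+1}a$. Consider the following automata for $L$. From the initial state, $a$ enters a cycle of $k$ states, and $b$ enters a complete binary tree with $2k$ leaves. There are $k$ further final states without outgoing arcs. The first $k$ leaves go by $a$ to these states, one to each. Each remaining leaf goes by $a$ to any one of them.

This gives $k^k$ non-isomorphic trim automata with $6k$ states. If all their texts have size at most $s$, they use only words of $L$ shorter than $s$. There are at most $2k+s/k$ such words. Hence $k^k\le 2^{2k+s/k}$. ∎

Gold's system [6] still decodes correctly when correct samples are added, a property whose loss is noted in [7]. Call an R.S. *stable* if $g(D)=L$ for every finite $D$ with $f(L)\subseteq D\subseteq L$.

THEOREM 3. *Let $|\Sigma|\ge2$. In every stable R.S. of the infinite regular languages of size at most $3k$, some text has size at least $k^2$.*

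PROOF. Let $L$ consist of the words over $\{a,b\}$ in which the number of $a$'s is divisible by $k$. If $w\in L$ and $|w|<2k$, then $L'=L\setminus\{w\}$ is infinite and has size at most $k+|w|+1\le3k$. We must have $w\in f(L)$, since otherwise $f(L)\cup f(L')$ would be decoded both as $L$ and as $L'$.

Thus $f(L)$ contains $a^ib^ja^{k-i}$ for $0\le i,j<k$, and the $k^2$ sets $\partial_{a^ib^j}f(L)$ are nonempty. For different $i$ they are disjoint. For equal $i$ and different $j$ they have different heights. ∎

## 3. Faithful Texts

In this section and the next, we fix $L\in\mathbf{REG}^*$ and put $n=\|L\|$.

DEFINITIONS. The *states* are the derivatives of $L$ together with $\emptyset$. They form a set $Q$ with $n+1$ elements. Let $I$ be the set of infinite states and $F$ the set of finite states. For a state $q$ we write $q\sigma$ for $\partial_\sigma q$. The empty word is $\lambda$. Two sets *agree* on a word if both or neither contain it.

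The sets $\partial_\sigma X$, $\sigma\in\Sigma$, are the *children* of $X$, and $X$ is their *parent*. Every derivative of $X$, including $X$ itself, is said to be *below* $X$. A family of sets is *closed* if it contains the children of its members.

Words are ordered by length and then lexicographically. For distinct states $p,q$, let $x(p,q)$ be the least word on which they disagree. If they agree on $\lambda$, then

$$x(p,q)=\min\{\sigma\,x(p\sigma,q\sigma):\ p\sigma\ne q\sigma\}.\tag{1}$$

Write $p\equiv_iq$ if $p$ and $q$ agree on all words shorter than $i$. As usual, these relations become strictly finer until they reach equality, so $\equiv_n$ is equality.

A finite set $X$ is *faithful* to $q$ if $X\subseteq q$ and $X$ agrees with $q$ on $x(q,p)$ for every state $p\ne q$.

FACT. (i) *A set $X$ is faithful to at most one state. This state is called its type $\tau X$.*

(ii) *A faithful set agrees with its type on $\lambda$, and is nonempty if its type is nonempty.*

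(iii) *If $X$ agrees with $q$ on $\lambda$, and $\partial_\sigma X$ is faithful to $q\sigma$ for every $\sigma$, then $X$ is faithful to $q$.*

Indeed, no set agrees with both $p$ and $q$ on $x(p,q)$, which gives (i). Statement (ii) holds because $x(q,\emptyset)$ is the least word of $q$, and (iii) follows from (1).

A set $X$ as in (iii) is called *expandable*. Every member of $F$ is expandable and is its own type.

LEMMA 1. *One can construct in polynomial time a closed family $\mathcal S_0\supseteq F$ of finite sets, with at most $3n$ nonempty members, which contains a set $X^0_q$ faithful to $q$ for each state $q$. For $q\in F$ we have $X^0_q=q$.*

PROOF. A *block* is a class of some $\equiv_i$, and its *rank* is the least such $i$. Two blocks are nested or disjoint, so there are at most $2n+1$ blocks.

Put $M(Q)=\emptyset$. Let $C$ be a block of rank $i\ge1$, and let $p\in C$. The $\equiv_{i-1}$-class $C_\sigma$ of $p\sigma$ does not depend on $p$, and neither does $p\cap\{\lambda\}$. Define

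$$M(C)=(p\cap\{\lambda\})\cup\bigcup_{\sigma\in\Sigma}\sigma M(C_\sigma).$$

By induction on the rank, $M(C)\subseteq p$ for all $p\in C$.

We claim that $x(p,q)\in M(C)$ whenever $p\in C$, $q\notin C$ and $x(p,q)\in p$. This is vacuous for rank $0$. For rank $i\ge1$, the word $x(p,q)$ is shorter than $i$. If it is $\lambda$, the claim is clear. Otherwise it equals $\sigma x(p\sigma,q\sigma)$ for some $\sigma$, where $x(p\sigma,q\sigma)$ lies in $p\sigma$ and is shorter than $i-1$. Hence $q\sigma\notin C_\sigma$, and the induction hypothesis puts $x(p\sigma,q\sigma)$ in $M(C_\sigma)$. This proves the claim.

Thus $M(\{q\})$ is faithful to $q$, and we take it as $X_q^0$ for $q\in I$. Let $\mathcal S_0$ consist of all the sets $M(C)$ and all members of $F$. It is closed and has at most $2n+n$ nonempty members. Each member is specified by its children and by whether it contains $\lambda$, so the construction takes polynomial time. ∎

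The next lemma says that the decoder need not be told the types, nor the words $x(p,q)$.

LEMMA 2. *Let $Z$ be a finite family of expandable sets in which every state occurs as a type. From $Z$ and a designated member of type $L$, one can compute $L$ in polynomial time.*

PROOF. Let $Z'$ consist of the members of $Z$ and their children. All these sets are faithful. At stage $i$ we determine, for all $X,Y\in Z'$, whether $\tau X\equiv_i\tau Y$, and if not we find $x(\tau X,\tau Y)$. Stage $0$ is trivial. Suppose that stage $i$ is complete.

First let $X,Y\in Z$. If they disagree on $\lambda$, then $x(\tau X,\tau Y)=\lambda$. Otherwise $\tau X\not\equiv_{i+1}\tau Y$ holds exactly when $\partial_\sigma X$ and $\partial_\sigma Y$ were separated at stage $i$ for some $\sigma$. In that case the minimum in (1) is attained at such a letter, and can be computed. This completes stage $i+1$ within $Z$.

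Now let $Y\in Z'$. Search for $X\in Z$ such that

$$X\text{ and }Y\text{ agree on }x(\tau X,\tau X')\text{ for all }X'\in Z\text{ with }\tau X'\not\equiv_{i+1}\tau X.\tag{2}$$

A member of $Z$ of type $\tau Y$ satisfies (2), so the search succeeds. Conversely, (2) implies $\tau X\equiv_{i+1}\tau Y$. If not, take $X'\in Z$ of type $\tau Y$. On the word $x(\tau X,\tau Y)$, each of $X$ and $Y$ agrees with its own type, so they disagree with each other, contrary to (2).

When $p\not\equiv_{i+1}q$, the word $x(p,q)$ depends only on the $\equiv_{i+1}$-classes of $p$ and $q$. So $Y$ inherits all its answers from $X$, and stage $i+1$ is complete.

After $|Z|>n$ stages we know which members of $Z'$ have equal types. The arcs are then given by $(\tau X)\sigma=\tau(\partial_\sigma X)$ for $X\in Z$, and $\tau X$ is final exactly when $\lambda\in X$. ∎

## 4. Infinite Regular Languages

It remains to build a text among whose derivatives the decoder can find such a family $Z$. The difficulty is that a finite state may look exactly like a cycle which has been unrolled and cut off. Some advice must therefore be passed to the decoder.

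A cycle of length $\ell$ can carry about $n/\ell$ bits at a cost of $O(n)$ states, by the presence or absence of pumped words. This may be a constant number of bits, too few to name even one derivative. We shall unroll cycles so that each leaves a long path which no other arc enters. The decoder can then list $O(n/\ell)$ derivatives meeting all these paths, and two bits for each listed derivative will suffice.

TEXT GENERATOR $G$.

Whenever a choice is open, we take the least possibility, states being ordered by their least access words.

For $q\in I$, choose a letter $\sigma_q$ such that $s(q)=q\sigma_q$ is infinite. The map $s:I\to I$ has at least one cycle, and its cycles are disjoint. From now on, "cycle" means a cycle of $s$. Let $\ell$ be the least length of a cycle.

*Step 1 (two rounds of unrolling).* For $r=1,2$, we extend $\mathcal S_{r-1}$ to a closed family $\mathcal S_r$ containing faithful sets $X^r_q$ for all states $q$. For $q\in F$, put $X_q^r=q$. For $q\in I$ and a set $Y$ faithful to $s(q)$, write

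$$\langle q,Y\rangle=(q\cap\{\lambda\})\ \cup\ \sigma_qY\ \cup\bigcup_{\sigma\ne\sigma_q}\sigma X^{r-1}_{q\sigma}.$$

This set is expandable and has type $q$.

For each cycle, of length $c$ say, choose a state $p_0$ on it, and let $p_{j+1}$ be the predecessor of $p_j$ on the cycle. Put

$$K_0=X^{r-1}_{p_0},\qquad K_{j+1}=\langle p_{j+1},K_j\rangle .$$

These sets are nonempty and their heights increase strictly, so they are distinct. Let $e$ be the greatest index with $K_e\in\mathcal S_{r-1}$. The sets

$$K_{e+1},\ \dots,\ K_{e+3c}$$

form the *chain* of this cycle in round $r$. The first $2c$ of them are called *inner*. Among the last $c$, each state $q$ of the cycle occurs once as a type, and that set is $X_q^r$.

For $q\in I$ on no cycle, put $X_q^r=\langle q,X^r_{s(q)}\rangle$, by induction on the distance to a cycle. The family $\mathcal S_r$ is obtained by adding these sets and all chains to $\mathcal S_{r-1}$. At most $3n$ sets are added.

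*Step 2 (the body).* Every infinite state is reached from $L$ through infinite states. Choose a spanning tree of $I$, directed away from $L$ and consisting of arcs $q\xrightarrow{\sigma}q\sigma$. Working from the leaves to the root, let $T_q$ be the set which agrees with $q$ on $\lambda$ and satisfies

$$\partial_\sigma T_q=\begin{cases}T_{q\sigma}&\text{if }q\xrightarrow{\sigma}q\sigma\text{ is a tree arc,}\\ X^2_{q\sigma}&\text{otherwise.}\end{cases}$$

Each $T_q$ is expandable and has type $q$. Let $\mathcal S_3=\mathcal S_2\cup\{T_q:q\in I\}$. The *body* is $B=T_L$, and we put $m=\|B\|$.

All $T_q$ are below $B$. So are all nonempty finite states, since each is below some $q\sigma\in F$ with $q\in I$, and $\partial_\sigma T_q=q\sigma$. These $n$ sets have distinct types. Also, all derivatives of $B$ lie in $\mathcal S_3$. Hence

$$n\le m\le 3n+3n+3n+n=10n.\tag{3}$$

*Step 3 (the posts).* On the nonempty derivatives of $B$, draw an edge from $X$ down to $Y$ when $X$ is the only parent of $Y$ among these derivatives. This gives a forest of rooted trees. A vertex is a *post* if its depth in its tree is divisible by $\ell$ and a downward path with $\ell$ vertices starts at it. Order the posts by their least access words from $B$. The resulting list depends only on $B$ and $\ell$.

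Give a post the label $r\in\{1,2\}$ if it is an inner set of round $r$, and the label $0$ otherwise. This is unambiguous, since the inner sets of round $1$ lie in $\mathcal S_1$ and those of round $2$ do not. Write the labels in order as $00$, $01$, $10$, and append $11$. Call this binary string $\beta_1\cdots\beta_\nu$.

*Step 4 (the tail).* Choose a state $p$ on a cycle of length $\ell$. Let $y$ be the word read once around this cycle from $p$, and let $z$ be the least word of $p$. Then $|y|=\ell$ and $|z|<n$. By appending copies of $y$ to a shortest access word of $p$, obtain a word $u$ with $\partial_uL=p$ and $m\le|u|<m+\ell$. Put

$$W=\{uy^{\nu+1}z,\ uy^\nu z\}\cup\{uy^{\nu-i}z:\ 1\le i\le\nu,\ \beta_i=1\}.$$

Finally,

$$G(L)=B\cup W.$$

EXPANSION PROCEDURE $E$.

Given $D\in D^+$, apply the following rules.

R1. Let $h$ and $h-\ell$ be the two greatest distinct lengths of words in $D$. For $i=1,2,\dots$, let $\beta_i$ be $1$ if $D$ has a word of length $h-(i+1)\ell$, and $0$ otherwise. Read these bits in pairs up to the first pair $11$, and let $\nu$ be the number of bits read. Let $B$ be the set of words of $D$ shorter than $h-(\nu+1)\ell$.

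R2. Compute the posts from $B$ and $\ell$, and read their labels from $\beta$.

R3. Let $U$ consist of the derivatives of $B$ which have a post labelled $2$ below them. Among the children of members of $U$, take those which have no post labelled $1$ below them. Let $V$ consist of all their derivatives and $\emptyset$.

R4. Run the algorithm of Lemma 2 on $Z=U\cup V$, with $B$ as the designated member. Its result is $E(D)$.

If a rule cannot be carried out (for instance, if R1 reaches a negative length), or if the result is finite, put $E(D)=\Sigma^*$.

EXAMPLE. Write $[j]=\{\lambda,a,\dots,a^j\}$, and let $L=aa^*\cup b[2]$. The infinite states are $L$ and $A=a^*$. The only cycle is the loop at $A$, so $\ell=1$. Lemma 1 gives $X_A^0=[3]$. The chains of the two rounds are $[4],[5],[6]$ and $[7],[8],[9]$, and the body is

$$B=a[10]\cup b[2].$$

The posts $[4],[5]$ have label $1$, and $[7],[8]$ have label $2$. Rule R3 gives $U=\{B,[10],[9],[8],[7]\}$. The nonempty children outside $U$ are $[6]$ and $[2]$. The first has a label $1$ below it and is treated as a cut-off cycle. The second has none and is kept as a finite state. Thus $V=\{[2],[1],[0],\emptyset\}$.

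We now prove that $E$ inverts $G$. For $r=1,2$, call a set *$r$-high* if some $X_q^r$ with $q\in I$ is below it.

LEMMA 3. *For $r=1,2$, the following hold.*

(a) *Every $r$-high set has below it all inner sets of some chain of round $r$. No member of $\mathcal S_{r-1}$ has an inner set of round $r$ below it.*

(b) *Every member of $\mathcal S_3\setminus\mathcal S_r$ is expandable, and each of its children is $r$-high or belongs to $F$.*

(c) *The only parent in $\mathcal S_3$ of an inner set $K_j$ of round $r$ is the next set $K_{j+1}$ of its chain.*

PROOF. (a) If $q$ is on a cycle, then $X_q^r$ follows all the inner sets in its chain. If not, then $X^r_{s(q)}$ is a child of $X^r_q$, and we use induction on the distance to a cycle. The second assertion holds because $\mathcal S_{r-1}$ is closed and contains no $K_j$ with $j>e$.

(b) Every $T_q$ is $2$-high: follow the arcs $p\xrightarrow{\sigma_p}s(p)$ from $q$ until one of them is not a tree arc. Every $K_j$ of round $2$ is $1$-high, since $K_0=X^1_{p_0}$ is below it. By (a), every $2$-high set is therefore $1$-high.

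A member of $\mathcal S_3\setminus\mathcal S_2$ is some $T_q$. Its children are members of $F$, or sets $T_p$ or $X_p^2$ with $p\in I$. A member of $\mathcal S_2\setminus\mathcal S_1$ has the form $\langle q,Y\rangle$. Its children are members of $F$, sets $K_j$ of round $2$, or sets $X_p^2$ or $X_p^1$ with $p\in I$. In both cases the member is expandable by construction, and the assertion follows.

(c) We first show that $K_j$ is not $r$-high. A set below $K_j$ is a member of $\mathcal S_{r-1}$ or an inner set of the same chain. Let $q\in I$. By (a), $X_q^r\notin\mathcal S_{r-1}$. Nor is $X_q^r$ an inner set of this chain: if $q$ is off its cycle the types differ, and if $q$ is on its cycle the heights differ.

Let $P\in\mathcal S_3$ be a parent of $K_j$. Since $K_j$ is neither $r$-high nor in $F$, (b) gives $P\in\mathcal S_r$. By (a), $P\notin\mathcal S_{r-1}$. So $P$ was added in round $r$ as some $\langle q,Y\rangle$. Its children other than $Y$ lie in $\mathcal S_{r-1}$, and hence $Y=K_j$.

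If $q$ were on no cycle, then $Y=X^r_{s(q)}$ would be $r$-high. Thus $P$ belongs to a chain. The type of $Y$ shows that this is the chain of $K_j$. The sets $K_0,K_1,\dots$ are distinct, so $P=K_{j+1}$. ∎

LEMMA 4. *There are at most $m/\ell$ posts. For $r=1,2$, every $r$-high derivative of $B$ has a post labelled $r$ below it.*

PROOF. For each post, choose a downward path with $\ell$ vertices starting at it. Paths starting at the same depth lie in disjoint subtrees. Paths starting at different depths occupy disjoint ranges of depths. So the paths are disjoint, which proves the bound.

By Lemma 3(a), an $r$-high derivative of $B$ has below it all the inner sets of a chain of round $r$. By Lemma 3(c), these form a downward path in the forest, with at least $2\ell$ vertices. One of its first $\ell$ vertices has depth divisible by $\ell$. That vertex is a post labelled $r$. ∎

THEOREM 4. *$(\mathbf{REG}^*,G,E)$ is an R.S. Both maps are computable in polynomial time, and*

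$$\|L\|<\|G(L)\|\le46\,\|L\|.$$

PROOF. *Consistency.* The body is faithful to $L$, so $B\subseteq L$. Every word $uy^jz$ lies in $L$, so $W\subseteq L$.

*Decoding.* The words of $B$ are shorter than $m$, and those of $W$ have length at least $m$. The longest word of $G(L)$ has length

$$h=|u|+(\nu+1)\ell+|z|,$$

and $uy^{\nu-i}z$ has length $h-(i+1)\ell\ge m$ for $0\le i\le\nu$. Hence R1 recovers $\ell$, $\beta$ and $B$, and R2 recovers the labelled posts.

By Lemma 3(a), no member of $U$ lies in $\mathcal S_1$. By Lemma 3(b), all members of $U$ are therefore expandable. Each $T_q$ is a $2$-high derivative of $B$, so it lies in $U$ by Lemma 4. Thus every infinite state is the type of a member of $U$, and $B\in U$.

By Lemma 3(b), a child of a member of $U$ is $1$-high or belongs to $F$. In the first case it has a post labelled $1$ below it, by Lemma 4. In the second case it has none, by Lemma 3(a), since $F\subseteq\mathcal S_0$. So R3 selects exactly the children which belong to $F$. Every nonempty finite state is below such a child of some $T_q$, and therefore $V=F$.

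The hypotheses of Lemma 2 now hold, and $E(G(L))=L$.

*Size.* By Lemma 4, $\nu\le 2m/\ell+2$. Since $\ell\le n$,

$$h\le(m+\ell-1)+(2m+3\ell)+(n-1)\le3m+5n-2.$$

We count the nonempty derivatives $\partial_wG(L)$ in three groups. Here $uy^\omega$ denotes the infinite word $uyyy\cdots$.

1. The word $w$ is a prefix of $uy^\omega$. Since $|w|\le h$, there are at most $h+1$ such derivatives.
2. The word $w$ is not a prefix of $uy^\omega$ and does not begin with $u$. Then $\partial_wW=\emptyset$, and we obtain one of the $m$ nonempty derivatives of $B$.
3. The word $w$ is not a prefix of $uy^\omega$ and begins with $u$. Then $\partial_wB=\emptyset$, so $w$ is a prefix of some $uy^jz$. Let $d$ be the length of the longest common prefix of $z$ and $y^\omega$. The longest common prefix of $w$ and $uy^\omega$ has length $|u|+j\ell+d$, so $w$ determines $j$. The derivative thus consists of a single proper suffix of $z$, and there are at most $|z|$ of these.

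With (3), this gives

$$\|G(L)\|\le h+1+m+|z|\le4m+6n\le46n.$$

On the other hand, $\|G(L)\|>h\ge m\ge n$.

*Time.* Store the members of $\mathcal S_3$ as the states of one acyclic automaton. A newly formed set equals a stored one exactly when they agree on $\lambda$ and have the same children. Since $\mathcal S_{r-1}$ is closed, the index $e$ is found by forming $K_1,K_2,\dots$ until one falls outside $\mathcal S_{r-1}$, which takes $O(n)$ steps. The tail has $O(n)$ words of length $O(n)$. So $G$ runs in polynomial time.

For an arbitrary input $D$, all word lengths are less than $\|D\|$. The set of these lengths and the minimal automaton of $B$ are computed in polynomial time. Rules R2 and R3 are graph searches, and R4 runs for $|Z|$ stages on words of length at most $|Z|$. So $E$ runs in polynomial time. ∎

## 5. Perfect Systems

The impossibility theorem of [7] comes from the fact that the finite languages alone use up all texts. We now show that the infinite languages can use up exactly the same supply, while keeping sizes within constant factors.

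THEOREM 5. *Over every nonempty finite alphabet, $\mathbf{REG}^*$ has a perfect R.S. such that $f$ and $g$ are computable on minimal automata in polynomial time, and*

$$\tfrac12\|L\|-1\le\|f(L)\|\le46\,\|L\|\qquad\text{for all }L\in\mathbf{REG}^*.$$

PROOF. Fix a letter $a$. For $D\in D^+$, put $k=\|D\|+1$ and

$$H(D)=D\cup a^ka^*.$$

All words of $D$ are shorter than $k-1$. Hence $k$ is the least exponent with $a^ka^*\subseteq H(D)$, and $D$ consists of the words of $H(D)$ shorter than $k$. So $H$ is injective.

The derivatives of $H(D)$ by $\lambda,a,\dots,a^k$ are distinct, since the corresponding least exponents are $k,k-1,\dots,0$. Every derivative of $H(D)$ is one of these or a derivative of $D$. Thus

$$\|D\|+2\le\|H(D)\|\le2\|D\|+2.\tag{4}$$

Both $G$ and $H$ can be inverted on their ranges in polynomial time. Membership in either range is decided by computing the supposed preimage and applying the map to it again.

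Starting from any regular language, apply $H^{-1}$ if it is infinite and $G^{-1}$ if it is finite, and repeat as long as the preimage exists. By Theorem 4 and (4), each step lowers the size. The process therefore ends in polynomial time, at a language which we call the *origin*. Define

$$f(L)=\begin{cases}G(L)&\text{if the origin of }L\text{ is infinite,}\\ H^{-1}(L)&\text{otherwise,}\end{cases}$$

$$g(D)=\begin{cases}G^{-1}(D)&\text{if the origin of }D\text{ is infinite,}\\ H(D)&\text{otherwise.}\end{cases}$$

The preimages used here exist, because in those cases the argument is not its own origin. Both maps preserve origins, so they are inverse to each other. We have $f(L)\subseteq L$ in both cases. The bounds on the size follow from Theorem 4 and (4). ∎

COROLLARY. *There is a bijection $L\mapsto(D,i)$ from **REG** onto $D^+\times\{0,1\}$, computable on minimal automata in polynomial time in both directions, such that $D\subseteq L$ and $\|D\|\le46\|L\|$.*

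PROOF. Send a finite language $L$ to $(L,0)$ and an infinite one to $(f(L),1)$. ∎

Thus the integer which accompanies the text in [3] and [12] can be reduced to one bit, with a text of linear size. By Theorem 1 of [7], this last bit cannot be removed. We have not tried to minimize the constant $46$; by our Theorem 1, the best constant for $\mathbf{REG}^*$ is at least $2$.
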